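# The Minimax Gap of Unimodal Distributionally Robust Relay Beamforming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In unimodal distributionally robust (UDR) relay beamforming, each beamformer is tested against the α-unimodal channel distribution that is worst for it. A physical channel, however, has one distribution, which does not react to the relays. We ask how much higher a signal-to-noise ratio (SNR) can be guaranteed if the relays are told the distribution first. We consider complex channels and interference violation levels $\eta\le \alpha/(e(\alpha+2))$. If the interference channel has zero mean and covariance rank $r\ge2$, the supremum of the gain over all networks is an explicit constant $\Gamma_{\alpha,r}\le e$. It equals $(1+1/r)^r(1+r)^{-1/r}$ for $\alpha=2r$, and $(1-1/r)^{1-r}$ without unimodality. In suitable large networks at low SNR, random relay selection approaches this gain without knowing the distribution. For arbitrary means and $\alpha\ge2$, the sharp constant is $\Gamma_{\alpha,\infty}$ when the relay-to-receiver coefficients are uncorrelated, and the gain is at most $(4/\pi)\Gamma_{\alpha,\infty}$ otherwise. The main tool is a Grünbaum inequality with a random threshold.

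**Keywords:** Relay beamforming; unimodality; least favorable distribution; Grünbaum's inequality

## 1. INTRODUCTION

Device-to-device relays that reuse a cellular band must limit their interference to the cellular user equipment (CUE). They rarely know the channel to the CUE, or even its distribution. A robust design therefore bounds the probability of excessive interference under every distribution in an uncertainty set. This protection costs SNR, and it matters how much of the cost is avoidable.

Earlier work reduces the cost by shrinking the uncertainty set. The *distributionally robust* (DRO) model fixes two moments of the channel [13, 21]. The *UDR* model of Gong, Wu, So and Huang [5, 6] adds α-unimodality, building on [14, 19]. For a given quadratic form, the corresponding Gauss inequality appears in [4]. Its sharpness at zero mean is shown in [18], and Bedin [1] gives explicit extremal distributions for a ball. In these sharpness results, the quadratic form is fixed first and the distribution is tailored to it.

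This order is a second source of conservatism, since different beamformers may be rejected because of different distributions. We therefore ask: *is there one admissible distribution that is nearly worst for all beamformers at once?* For expected losses that are convex in the decision, minimax theorems give a least favorable distribution under mild conditions [10]. A violation probability is not convex in the beamformer. Randomized decisions are known to help in nonconvex robust problems [2, 3], but we know of no earlier bound on the gap for quadratic interference constraints.

Our contributions, for complex channels and $\eta\le\alpha/(e(\alpha+2))$, are as follows:

- *Sharp minimax gap:* For a zero-mean channel of rank $r\ge2$, we construct one distribution under which every feasible beamformer becomes UDR-feasible after its power is divided by $\Gamma_{\alpha,r}$. No smaller constant works for all networks. For finite α, we also characterize the covariances for which no reduction is needed.

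- *Channels with arbitrary means:* For $\alpha\ge2$, we bound the SNR guarantee of informed relays by $\Gamma_{\alpha,\infty}$ times the value of the semidefinite relaxation of the UDR problem. This constant is also sharp.

- *A Grünbaum inequality with a random threshold:* Grünbaum's inequality [7] bounds the probability that a marginal of a convex body exceeds its mean. Letwin and Yaskin [11] treat other fixed thresholds, and related estimates for Gaussian quadratic forms are used in [9] to analyze semidefinite relaxations. Unimodality makes the threshold random. We show that cones remain extremal at the threshold scale we need, although they are not extremal for each value of the threshold.

Section 2 sets up the model. Section 3 proves the results. Section 4 evaluates the constants, and Section 5 concludes.

## 2. SYSTEM MODEL

### 2.1 Relay Beamforming Problem

We use the amplify-and-forward network of [5], written in complex baseband. There are $N$ relays with weights $w\in\mathbb C^N$. The first-hop channel $h$ is known, the second-hop channel $g$ has known first and second moments, and $z$ is the channel to the CUE. The design SNR is

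$$\gamma(w)=\frac{\mathbb E\left|\sum_n w_nh_ng_n\right|^2}{1+\sum_n|w_n|^2\,\mathbb E|g_n|^2}=\frac{w^HAw}{1+w^HBw},$$

where $A,B\succeq0$ and $B$ is diagonal. In particular,

$$\gamma(w)\le\Gamma\,\gamma(w/\sqrt\Gamma)\qquad\text{for all }\Gamma\ge1. \tag{1}$$

Let $\Lambda_w$ be diagonal with entries $(1+|h_n|^2)|w_n|^2$. Given $\bar\phi,\eta>0$, we call $w$ *feasible for* a distribution $\mathbb P$ of $z$ if

$$\mathbb P(z^H\Lambda_wz\ge\bar\phi)\le\eta. \tag{2}$$

### 2.2 Channel Uncertainty Model

We use the representation of Olshen and Savage [14].

**Definition 1.** *A random vector $z$ is α-unimodal about $0$ if it is distributed as $\sqrt V\,x$, where $V$ is independent of $x$ and $\mathbb P(V\le v)=v^{\nu}$ on $[0,1]$, with $\nu=\alpha/2$. For $\alpha=\infty$, set $V=1$.*

Let $\mathcal P$ be the set of such distributions with $\mathbb Ez=u$ and $\mathbb Ezz^H=S$. We assume that it is nonempty. The case $\alpha=\infty$ is the DRO model. A beamformer is *UDR-feasible* if it is feasible for every $\mathbb P\in\mathcal P$. Put

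$$a=\mathbb EV=\frac{\alpha}{\alpha+2},\qquad c=(1+\nu)^{-1/\nu},$$

with $a=c=1$ for $\alpha=\infty$. Elementary calculus gives $\mathbb P(V\ge c)=a$ and

$$v\,\mathbb P(V\ge v)\le ac,\quad\text{with equality only at }v=c. \tag{3}$$

The next lemma is known [4, 18]. We include a proof because we need its equality case.

**Lemma 1.** *Let $u=0$ and $\eta<a$. Then $w$ is UDR-feasible if and only if $c\operatorname{Tr}(\Lambda_wS)\le\eta\bar\phi$.*

PROOF. Put $q=x^H\Lambda_wx$, so that $a\,\mathbb Eq=\operatorname{Tr}(\Lambda_wS)$. Conditioning on $q$ and using (3) gives

$$\mathbb P(Vq\ge\bar\phi)\le c\operatorname{Tr}(\Lambda_wS)/\bar\phi, \tag{4}$$

with equality only if $q\in\{0,\bar\phi/c\}$ almost surely.

Conversely, suppose that $c\operatorname{Tr}(\Lambda_wS)>\eta\bar\phi$. Choose $\lambda\in(\eta/a,1]$ with $a\lambda\bar\phi\le c\operatorname{Tr}(\Lambda_wS)$. Factor $S=LL^H$ so that $L^H\Lambda_wL$ is diagonal, and let $y$ have independent entries uniform on the unit circle. Take $x=Ly/\sqrt{a\lambda}$ with probability λ, and $x=0$ otherwise. In the first case $q\ge\bar\phi/c$, so the violation probability is at least $\lambda a>\eta$. □

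### 2.3 Three SNR Guarantees

- The *UDR value* $\rho_U$ is the supremum of $\gamma(w)$ over UDR-feasible $w$.
- The *hopping value* $\rho_H$ is the supremum of the ρ for which some finitely supported random $w$, independent of $z$, always has $\gamma(w)\ge\rho$ and satisfies (2) for every $\mathbb P\in\mathcal P$. Here the probability is over both $w$ and $z$.
- The *informed value* is $\rho_I=\inf_{\mathbb P\in\mathcal P}\sup\{\gamma(w): w\text{ is feasible for }\mathbb P\}$.

Under any fixed $\mathbb P$, some beamformer in the support of a hopping scheme is feasible. Hence

$$\rho_U\le\rho_H\le\rho_I .$$

We call $\rho_I/\rho_U$ the *minimax gap*. It compares guarantees, and informed relays may do much better than $\rho_I$ under a benign distribution.

## 3. MINIMAX GAP OF THE UDR MODEL

We first define the constants. For $r\in\{2,3,\dots,\infty\}$, let $R\ge0$ be independent of $V$, with

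$$\mathbb P(R\ge s)=G(s)=(1-s/r)_+^{\,r-1},\qquad s\ge0.$$

For $r=\infty$, this means $G(s)=e^{-s}$. The function $G$ is convex and $\mathbb ER=1$. Define

$$\kappa=\frac1a\max_{s>0}\ s\,\mathbb P(VR\ge s),\qquad \Gamma_{\alpha,r}=\frac c\kappa. \tag{5}$$

Let $t$ be the maximizer, and put $p=\mathbb P(VR\ge t)$, so that $tp=a\kappa$. For $\alpha=\infty$, we have $t=1$.

For finite α, we have

$$\mathbb P(VR\ge s)=\mathbb E\,G(s/V)=\nu s^\nu\int_s^rG(y)y^{-\nu-1}dy. \tag{6}$$

Note that $G(y)+yG'(y)=\frac r{r-1}(y-1)G'(y)$, where the fraction is $1$ for $r=\infty$. The derivative of $s\,\mathbb E\,G(s/V)$ therefore has the sign of

$$J(s)=\int_s^r(y-1)G'(y)\,y^{-\nu-1}dy .$$

This function decreases strictly from $+\infty$ on $(0,1)$ and is negative on $[1,r)$. Thus $t$ is its unique zero in $(0,1)$, and

$$\mathbb E\big[(\tau-1)G'(\tau)\big]=0\qquad\text{for }\tau=t/V. \tag{7}$$

Multiplying the last expression in (6) by $s$ and differentiating at $t$ gives $(1+\nu)p=\nu G(t)$. Consequently, for all $\alpha\le\infty$,

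$$p=aG(t)\in[a/e,1),\qquad \kappa=tG(t). \tag{8}$$

Conditioning on $R$ and using (3) gives $\kappa\le c$. Taking $s=c$ in (5) gives $\kappa\ge cG(1)\ge c/e$. Hence $1\le\Gamma_{\alpha,r}\le e$. Also, $\Gamma_{\alpha,r}\to\Gamma_{\alpha,\infty}$ as $r\to\infty$, because $G$ converges uniformly and $t\le1$.

### 3.1 A Grünbaum Inequality with a Random Threshold

**Definition 2.** *A random variable $Q\ge0$ with finite mean belongs to $\mathcal C_r$ if $F(s)=\mathbb P(Q\ge s)$ is such that $F^{1/(r-1)}$ is concave on $\{s\in\mathbb R:F(s)>0\}$. For $r=\infty$, we require $\log F$ to be concave there.*

Equivalently, $F=G\circ\psi$ for a convex nondecreasing $\psi:\mathbb R\to[0,\infty]$ with $\psi(0)=0$.

**Lemma 2.** *Let $M\succeq0$. If θ is uniform on the unit sphere of $\mathbb C^r$, then $\theta^HM\theta\in\mathcal C_r$. If $x$ is a circular complex Gaussian vector plus a constant, then $x^HMx\in\mathcal C_\infty$.*

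PROOF. In an eigenbasis of $M$, the vector $(|\theta_j|^2)_j$ is uniform on an $(r-1)$-dimensional simplex, and $\theta^HM\theta$ is a linear function of it. The first claim follows from the Brunn–Minkowski inequality; see [11, Lemma 2].

For the second, diagonalize the covariance of $M^{1/2}x$. Then $x^HMx$ is a sum of independent terms. Each is constant or has a density proportional to $e^{-k_1s}I_0(k_2\sqrt s)$ on $s\ge0$. We have $I_0(\sqrt s)=\prod_l(1+s/j_l^2)$, where the $j_l$ are the positive zeros of the Bessel function of order zero. These densities are therefore log-concave. Convolution and tail integration preserve log-concavity [15]. □

**Lemma 3.** *Let $Q\in\mathcal C_r$ be independent of $V$. Then*

$$\mathbb P(VQ\ge t\,\mathbb EQ)\ge p,$$

*with equality for $Q=R$. Moreover, $\mathbb P(VQ\ge\bar\phi)\le p$ implies $t\,\mathbb EQ\le\bar\phi$.*

PROOF. The case $Q=0$ is trivial, so assume $\mathbb EQ=1$. Put

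$$f(b)=\mathbb P\big(V(1-b+bR)\ge t\big),\qquad 0\le b\le1 .$$

*Step 1: $\mathbb P(VQ\ge t)\ge f(b)$ for some $b$.* This step adapts Grünbaum's comparison with a cone. If $Q$ is constant, take $b=0$. Otherwise $\int_t^\infty F>0$, since $t\le1$. We can then choose $k>0$ so that $\ell(s)=\psi(t)+k(s-t)$ satisfies

$$\int_t^\infty G(\ell(s))\,ds=\int_t^\infty F(s)\,ds. \tag{9}$$

The convex function $\psi-\ell$ vanishes at $t$. If it were negative somewhere to the left of $t$, it would be positive on all of $(t,\infty)$, contradicting (9). Thus $\ell\le\psi$ on $(-\infty,t]$, and in particular $\ell(0)\le0$.

Let $Q_1\ge0$ have tail function $F_1=G(\max\{\ell,0\})$. Since $F_1\ge F$ on $[0,t]$, equation (9) gives $\mathbb EQ_1\ge1$. On $[t,\infty)$, the difference $F-F_1$ is first nonnegative and then nonpositive, and its integral is zero. For finite α, the variable $\tau=t/V$ has a decreasing density on $[t,\infty)$, so $\mathbb EF(\tau)\ge\mathbb EF_1(\tau)$. The same holds for $\alpha=\infty$, because $F(t)=F_1(t)$. Therefore

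$$\mathbb P(VQ\ge t)\ge\mathbb P(VQ_1\ge t)\ge\mathbb P(VQ_1/\mathbb EQ_1\ge t).$$

Finally, $Q_1$ is distributed as $(R-\ell(0))/k$. Hence $Q_1/\mathbb EQ_1$ is distributed as $1-b+bR$ for some $b\in(0,1]$.

*Step 2: $f(b)\ge p$.* For $\alpha=\infty$, we have $f(0)=1$ and $f(b)=G(1)=p$ for $b>0$. Let α be finite. If $b\ge1-t$, then $1+(\tau-1)/b\ge0$. Convexity of $G$ and (7) give

$$f(b)=\mathbb E\,G\Big(1+\frac{\tau-1}b\Big)\ge\mathbb E\,G(\tau)+\Big(\frac1b-1\Big)\mathbb E\big[(\tau-1)G'(\tau)\big]=p .$$

If $b\le1-t$, then $1-b+bR\ge t$, and so

$$f(b)=1-t^\nu\,\mathbb E(1-b+bR)^{-\nu}.$$

On $[0,1-t]$, this function is concave, and by Jensen's inequality it is largest at $0$. It is thus nonincreasing, which gives $f(b)\ge f(1-t)\ge p$.

*Step 3: the last claim.* Suppose that $\bar\phi<t$ and $\mathbb P(VQ\ge\bar\phi)\le p$. Since $0<p<1$, the variable $VQ$ then has mass on both sides of $[\bar\phi,t)$ and none inside. But convexity of ψ makes the support of $Q$ an interval, and hence that of $VQ$ as well. This is a contradiction. □

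### 3.2 A Special Case: Zero-Mean Channels

PROPOSITION 1. *Let $u=0$, $\operatorname{rank}S=r\ge2$, $0<\alpha\le\infty$ and $\eta\le a/e$. There is a $\mathbb P^\star\in\mathcal P$, depending only on $(S,\alpha,\eta)$, such that $w/\sqrt{\Gamma_{\alpha,r}}$ is UDR-feasible whenever $w$ is feasible for $\mathbb P^\star$. Consequently,*

$$\rho_I\le\Gamma_{\alpha,r}\,\rho_U .$$

PROOF. Write $S=LL^H$ with $L\in\mathbb C^{N\times r}$. Put $\lambda=\eta/p$, which is at most $1$ by (8). With θ uniform on the unit sphere of $\mathbb C^r$, let

$$x=\begin{cases}\sqrt{r/(a\lambda)}\;L\theta&\text{with probability }\lambda,\\ 0&\text{otherwise.}\end{cases}$$

The distribution $\mathbb P^\star$ of $\sqrt V\,x$ has mean $0$ and second moment $S$, so it lies in $\mathcal P$.

Given $w$, put $Q=\frac r{a\lambda}\theta^HL^H\Lambda_wL\theta$. By Lemma 2, $Q\in\mathcal C_r$, and its mean is $\operatorname{Tr}(\Lambda_wS)/(a\lambda)$. Feasibility for $\mathbb P^\star$ means $\mathbb P(VQ\ge\bar\phi)\le p$. Lemma 3 then gives $t\,\mathbb EQ\le\bar\phi$, that is,

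$$\kappa\operatorname{Tr}(\Lambda_wS)\le\eta\bar\phi .$$

Lemma 1 and (1) complete the proof. □

For $\alpha=2r$, the distribution $\mathbb P^\star$ is an atom at zero plus a uniform distribution on an ellipsoid. This is the shape of the extremal distributions in [1], with different weights. The next result shows that no other choice improves the constant.

PROPOSITION 2. *Fix an integer $r\ge2$, $0<\alpha\le\infty$ and $\eta\le a/e$. Over all $N$, all $\bar\phi$, and all networks with $u=0$ and $\operatorname{rank}S=r$,*

$$\sup\frac{\rho_H}{\rho_U}=\sup\frac{\rho_I}{\rho_U}=\Gamma_{\alpha,r}.$$

*The suprema are approached with uncorrelated $g_n$, by activating one uniformly random relay at a fixed power.*

PROOF. By Proposition 1, only a lower bound on $\rho_H/\rho_U$ is needed. Draw $\theta_1,\dots,\theta_N$ independently and uniformly from the unit sphere of $\mathbb C^r$. The sets $\{\theta:|\theta^Hy|^2\ge s\}$ are defined by polynomials of degree two, so they form a Vapnik–Chervonenkis class. By the uniform law of large numbers [20], their empirical frequencies differ from their probabilities by at most $\varepsilon_N$, where $\varepsilon_N\to0$ almost surely.

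Fix such a realization. Let $L$ have rows $\theta_n^H$, and put $S=LL^H$. For large $N$, this matrix has rank $r$, and its diagonal entries are $1$. Take $h_n=1$, $\mathbb Eg=0$ and $\mathbb Egg^H=I$. Then $\gamma(w)=\|w\|^2/(1+\|w\|^2)$ and $\operatorname{Tr}(\Lambda_wS)=2\|w\|^2$. By Lemma 1,

$$\rho_U=\frac{\eta\bar\phi}{2c+\eta\bar\phi}.$$

Now choose $n$ uniformly and activate relay $n$ alone, with $2|w_n|^2=\beta$. Every distribution in $\mathcal P$ has the form $z=\sqrt V\,Ly$, with $y$ independent of $V$ and $\mathbb E\|y\|^2=r/a$. Condition on $y\ne0$, and put $s=r\bar\phi/(\beta\|y\|^2)$. A violation occurs exactly when

$$V\cdot r|\theta_n^Hy|^2/\|y\|^2\ge s .$$

This is impossible for $s>r$. For uniform θ, the variable $r|\theta^Hy|^2/\|y\|^2$ is distributed as $R$. For $s\le r$, the conditional violation probability is therefore at most

$$\mathbb P(VR\ge s)+\varepsilon_N\le(a\kappa+r\varepsilon_N)/s .$$

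Averaging over $y$ bounds the violation probability by $\kappa_N\beta/\bar\phi$, where $\kappa_N=\kappa+r\varepsilon_N/a$. We may thus take $\beta=\eta\bar\phi/\kappa_N$, and obtain

$$\frac{\rho_H}{\rho_U}\ge\frac{2c+\eta\bar\phi}{2\kappa_N+\eta\bar\phi}.$$

Let $N\to\infty$ and $\bar\phi\to0$. □

This scheme uses the same transmit power and causes the same mean interference in every frame. Its gain comes entirely from changing the active relay. We next identify the covariances that rule out any such gain by admitting an exact least favorable distribution.

PROPOSITION 3. *Let $u=0$, $\alpha<\infty$, $\eta<a$ and $S_{nn}>0$ for all $n$. Put $C_{mn}=S_{mn}/\sqrt{S_{mm}S_{nn}}$. The following are equivalent:*

*(i) For some $\mathbb P\in\mathcal P$, every beamformer feasible for $\mathbb P$ is UDR-feasible.*

*(ii) $C=\mathbb Eyy^H$ for a random vector $y$ with $|y_1|=\dots=|y_N|=1$.*

*These conditions imply $\rho_I=\rho_U$. They hold if $N\le3$, or if the condition number of $C$ is at most $4/(4-\pi)$.*

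PROOF. Assume (ii). Multiplying $y$ by an independent uniform phase, we may assume $\mathbb Ey=0$. Let $x=(\sqrt{S_{nn}/\eta}\,y_n)_n$ with probability $\eta/a$, and $x=0$ otherwise. The distribution of $\sqrt V\,x$ lies in $\mathcal P$. For $w\neq0$, its violation probability is

$$\frac\eta a\,\mathbb P\Big(V\ge\frac{\eta\bar\phi}{\operatorname{Tr}(\Lambda_wS)}\Big).$$

This exceeds η exactly when $c\operatorname{Tr}(\Lambda_wS)>\eta\bar\phi$, which proves (i).

Assume (i), and let $\Lambda\succeq0$ be diagonal with $c\operatorname{Tr}(\Lambda S)=\eta\bar\phi$. For each $\varepsilon>0$, the matrix $(1+\varepsilon)\Lambda$ has violation probability above η. Letting $\varepsilon\downarrow0$ shows that (4) is an equality for Λ. Apply this to the $N$ such matrices with a single nonzero entry, and to their average. Almost surely, the numbers $\eta|x_n|^2/S_{nn}$ and their average all lie in $\{0,1\}$. These numbers are therefore equal. Conditioning $(\sqrt{\eta/S_{nn}}\,x_n)_n$ on $x\ne0$ gives (ii).

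An extreme point of the set of complex $N\times N$ correlation matrices has rank at most $\sqrt N$ [12]. This gives (ii) for $N\le3$.

For the last claim, we use a theorem of Haagerup [8]. If two standard, jointly circular Gaussians have correlation $k$, their phase factors have correlation $\varphi(k)$. Here φ is a bijection of the closed unit disc, with

$$\varphi^{-1}(s)=\frac4\pi s-\sum_{j\ge1}b_j\,s|s|^{2j},\qquad b_j\ge0,\qquad\sum_jb_j=\frac4\pi-1 .$$

Let $K$ be obtained by applying $\varphi^{-1}$ to each entry of $C$. It has unit diagonal. By the Schur product theorem, $(C_{mn}|C_{mn}|^{2j})_{m,n}\preceq\lambda_{\max}(C)I$. Hence

$$K\succeq\Big(\frac4\pi\lambda_{\min}(C)-\Big(\frac4\pi-1\Big)\lambda_{\max}(C)\Big)I\succeq0 .$$

The phase factors of a $\mathcal{CN}(0,K)$ vector satisfy (ii). □

The bound $N\le3$ cannot be raised. Let $S=LL^H$, where $L$ has rows $(1,0)$, $(0,1)$, $(1,1)/\sqrt2$ and $(1,i)/\sqrt2$. A vector $L\zeta$ with unit-modulus entries would need both $|\zeta_1|=|\zeta_2|=1$ and $\zeta_1\bar\zeta_2=0$, so (ii) fails.

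### 3.3 The General Case: Arbitrary Means

For $u\ne0$, Lemma 1 no longer applies, and we let the distribution depend on the SNR objective. For $W\succeq0$, let $\Lambda(W)$ be diagonal with entries $(1+|h_n|^2)W_{nn}$. The semidefinite relaxation of the UDR problem has the value

$$\rho_S=\sup\Big\{\frac{\operatorname{Tr}(AW)}{1+\operatorname{Tr}(BW)}:\ W\succeq0,\ \sup_{\mathbb P\in\mathcal P}\mathbb P(z^H\Lambda(W)z\ge\bar\phi)\le\eta\Big\}.$$

Both the constraint and the denominator depend only on the diagonal of $W$. For $A,W\succeq0$, there is a $w$ with $|w_n|^2=W_{nn}$ and $w^HAw\ge\frac\pi4\operatorname{Tr}(AW)$ [17]. Thus $\rho_U\le\rho_S\le\frac4\pi\rho_U$. If the $g_n$ are uncorrelated, then $A$ is a diagonal matrix plus a positive semidefinite matrix of rank at most one. Aligning the phases of $w$ with the latter gives $\rho_S=\rho_U$.

PROPOSITION 4. *Let $2\le\alpha\le\infty$ and $\eta\le a/e$. For every $u$ and $S$,*

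$$\rho_I\le\Gamma_{\alpha,\infty}\,\rho_S\le\frac4\pi\,\Gamma_{\alpha,\infty}\,\rho_U .$$

*If the $g_n$ are uncorrelated, then $\rho_I\le\Gamma_{\alpha,\infty}\rho_U$, and this constant is best possible.*

PROOF. Let $t$, $p$ and Γ be the constants for $r=\infty$. Sharpness follows from Proposition 2 by letting $r\to\infty$. It remains to prove $\rho_I\le\Gamma\rho_S$.

The distribution of $\sqrt V\,x$ lies in $\mathcal P$ exactly when $x$ has the moment matrix

$$\mathbb E\begin{bmatrix}xx^H&x\\x^H&1\end{bmatrix}=\Omega:=\begin{bmatrix}S/a&u/\mathbb E\sqrt V\\u^H/\mathbb E\sqrt V&1\end{bmatrix}.$$

Call a pair $(M,v)$ *admissible* if

$$0\preceq M=\begin{bmatrix}X&y\\y^H&\lambda\end{bmatrix}\preceq\Omega,\qquad 0\le v\le1,\qquad\lambda\,\mathbb P(V\ge v)\ge\eta .$$

Let $\mathcal Y$ be the set of the resulting matrices $vX/\lambda$. It is nonempty and compact.

The set $\mathcal Y$ is also convex. For $v>0$, put $b=\lambda/v$. The scalar conditions become $\lambda-\lambda^{1+\nu}b^{-\nu}\ge\eta$, or $\eta\le\lambda\le b$ if $\alpha=\infty$. They define a convex set of pairs $(M,b)$, whose perspective image $\{X/b\}$ is convex. Allowing $v=0$ only takes the closure.

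*Step 1: reduction to one linear constraint.* Suppose that Λ has violation probability above η under some distribution in $\mathcal P$. Following [5, Proposition 1], let $M$ be the moment matrix of $x$ restricted to the event $x^H\Lambda x\ge\bar\phi$. Put $v=\lambda\bar\phi/\operatorname{Tr}(\Lambda X)\le1$. The function $q\mapsto\mathbb P(Vq\ge\bar\phi)$ is concave on $[\bar\phi,\infty)$, so Jensen's inequality gives $\lambda\,\mathbb P(V\ge v)>\eta$. Hence $\operatorname{Tr}(\Lambda Y)=\bar\phi$ for some $Y\in\mathcal Y$.

Fix $\rho>\rho_S$, and consider the convex set

$$\mathcal W=\{W\succeq0:\operatorname{Tr}((A-\rho B)W)\ge\rho\}.$$

If it is empty, then $\rho_I\le\rho$. Otherwise, the preceding paragraph gives $\max_{Y\in\mathcal Y}\operatorname{Tr}(\Lambda(W)Y)\ge\bar\phi$ for every $W\in\mathcal W$. The function is bilinear and $\mathcal Y$ is compact and convex. Sion's minimax theorem [16] therefore gives one admissible $(M,v)$ such that, with $Y=vX/\lambda$,

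$$\operatorname{Tr}(\Lambda_wY)<\bar\phi\ \Longrightarrow\ \gamma(w)<\rho. \tag{10}$$

*Step 2: enforcing this constraint by one distribution.* We construct a $\mathbb P\in\mathcal P$ such that

$$w\text{ is feasible for }\mathbb P\ \Longrightarrow\ \operatorname{Tr}(\Lambda_wY)\le\Gamma\bar\phi. \tag{11}$$

Take a matrix $0\preceq M'\preceq\Omega$, specified below, with diagonal blocks $X'$ and $\lambda'>0$. Let $x$ be a mixture of two complex Gaussians, each circular about its mean and possibly degenerate. Their weights are $\lambda'$ and $1-\lambda'$, and their moment matrices are $M'/\lambda'$ and $(\Omega-M')/(1-\lambda')$. If $\lambda'=1$, use a single Gaussian with moment matrix Ω.

The distribution $\mathbb P$ of $\sqrt V\,x$ lies in $\mathcal P$. Let $w$ be feasible for it, and let $Q$ be $x^H\Lambda_wx$ under the first component. By Lemma 2,

$$Q\in\mathcal C_\infty,\qquad\mathbb EQ\ge\operatorname{Tr}(\Lambda_wX')/\lambda',\qquad\mathbb P(VQ\ge\bar\phi)\le\eta/\lambda'. \tag{12}$$

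*Case $v\le t\Gamma$.* Set $\lambda'=\eta/p\le1$. If $\lambda\ge\lambda'$, take $M'=(\lambda'/\lambda)M$. If $\lambda<\lambda'$, take

$$M'=M+\frac{\lambda'-\lambda}{1-\lambda}(\Omega-M).$$

In the second case $X'\succeq X$, and (3) gives

$$\frac t{\lambda'}=\frac{ac}{\Gamma\eta}\ge\frac{v\,\mathbb P(V\ge v)}{\Gamma\eta}\ge\frac v{\Gamma\lambda}.$$

In both cases, $tX'/\lambda'\succeq Y/\Gamma$. Lemma 3 and (12) give $t\,\mathbb EQ\le\bar\phi$, which proves (11).

*Case $v>t\Gamma$.* Here α is finite, because $t\Gamma=e$ for $\alpha=\infty$. Take $M'=M$. We claim that

$$1-(v/\Gamma)^\nu>e(1-v^\nu). \tag{13}$$

First, $\nu\ge1$ implies $(1-y)y^{-\nu-1}\ge(1-y)y^{-2}$ for all $y>0$. Hence

$$J(1/2)\ge\int_{1/2}^\infty(1-y)y^{-2}e^{-y}dy=2\big(e^{-1/2}-E_1(1/2)\big)>0,$$

where $E_1(1/2)=0.5597\ldots$ is the exponential integral. Thus $t>1/2$.

The left side of (13) minus the right side increases with $v$. At $v=t\Gamma=ce^t$, it equals

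$$1-e-t^\nu+\frac{e^{1+\nu t}}{1+\nu}.$$

For $t\in[1/2,1]$ and $\nu\ge1$, the last term is at least $e^{3/2}/2$, which exceeds $t^{\nu-1}$. The expression therefore increases with $t$, and is at least $\frac12-e+\frac12e^{3/2}>0.02$. This proves (13).

Suppose now that $v\,\mathbb EQ>\Gamma\bar\phi$. Lemma 3 with $\alpha=r=\infty$ gives $\mathbb P(Q\ge\mathbb EQ)\ge1/e$. Therefore

$$\mathbb P(VQ\ge\bar\phi)\ge\frac{1-(v/\Gamma)^\nu}e>1-v^\nu\ge\frac\eta\lambda,$$

which contradicts (12). Thus $v\,\mathbb EQ\le\Gamma\bar\phi$, and (11) holds again.

*Step 3: comparison of the SNRs.* Let $w$ be feasible for $\mathbb P$, and let $\Gamma'>\Gamma$. By (10) and (11), $\gamma(w/\sqrt{\Gamma'})<\rho$. By (1), $\gamma(w)<\Gamma'\rho$. Letting $\Gamma'\downarrow\Gamma$ and $\rho\downarrow\rho_S$ gives $\rho_I\le\Gamma\rho_S$. □

## 4. NUMERICAL RESULTS

The values in this section come from exact formulas, not from simulations.

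### 4.1 Comparing the UDR and DRO Models

The choice recommended in [5] sets α equal to the dimension of the channel. For a complex channel of rank $r$, the corresponding choice is $\alpha=2r$. Then $V\sim\mathrm{Beta}(r,1)$ and $R/r\sim\mathrm{Beta}(1,r-1)$, so $VR/r\sim\mathrm{Beta}(1,r)$. This gives $t=r/(r+1)$ and $\kappa=(r/(r+1))^r$. For $\alpha=\infty$, we have $\kappa=G(1)$. Hence

$$\Gamma_{2r,r}=\frac{(1+1/r)^r}{(1+r)^{1/r}},\qquad\Gamma_{\infty,r}=\Big(\frac r{r-1}\Big)^{r-1}.$$

**Table 1: Sharp minimax gaps for zero-mean channels of rank $r$**

| $r$ | 2 | 3 | 4 | 8 | 16 | $\to\infty$ |
|---|---|---|---|---|---|---|
| UDR, $\alpha=2r$ | 1.30 | 1.49 | 1.63 | 1.95 | 2.21 | $e$ |
| DRO | 2.00 | 2.25 | 2.37 | 2.55 | 2.63 | $e$ |

For every $\alpha\ge3$, the condition $\eta\le a/e$ covers the level $\eta=0.2$ used in [5].

### 4.2 A Network with Six Relays

Hopping also helps in small networks. In the proof of Proposition 2, take $\alpha=\infty$, $r=2$, and the six vectors $(1,0)$, $(0,1)$, $(1,\pm1)/\sqrt2$, $(1,\pm i)/\sqrt2$. For a unit vector $y$, the numbers $2|\theta_n^Hy|^2$ are $1\pm d_1$, $1\pm d_2$, $1\pm d_3$ for some unit vector $d\in\mathbb R^3$.

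The $k$-th largest of them is at most $1+k^{-1/2}$ for $k\le3$, at most $1$ for $k=4,5$, and at most $1-3^{-1/2}$ for $k=6$. Thus at most $5/s$ of them reach any level $s$, and the argument applies with $\kappa_N=5/6$. Random selection can use 20% more total power than any fixed DRO-feasible beamformer, with the same guarantee to the CUE.

### 4.3 A Limit on Further Structural Information

The paper [5] suggests adding more structure to the uncertainty set. Let $u=0$ and $\eta\le1/e$. Consider the on–off Rayleigh channel that is $\mathcal{CN}(0,S/(e\eta))$ with probability $e\eta$, and zero otherwise. By Lemmas 2 and 3 with $\alpha=r=\infty$, every beamformer feasible for it satisfies $\operatorname{Tr}(\Lambda_wS)\le e\eta\bar\phi$.

The DRO model already allows $\operatorname{Tr}(\Lambda_wS)\le\eta\bar\phi$. Hence no uncertainty set containing this channel improves on the DRO SNR by more than a factor $e$, about 4.34 dB. This applies even if symmetry, unimodality and elliptical contours are all imposed.

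## 5. CONCLUSIONS

We measured the cost of letting the worst-case distribution depend on the beamformer, for complex channels and $\eta\le a/e$. At zero mean and rank $r\ge2$, the sharp factor is $\Gamma_{\alpha,r}$, and random relay selection approaches it in suitable networks. For arbitrary means, $\alpha\ge2$ and uncorrelated second-hop coefficients, the sharp factor is $\Gamma_{\alpha,\infty}\le e$. We do not know whether the factor $4/\pi$ in Proposition 4 can be removed. The sharp constant for real-valued channels also remains open, since Lemma 2 uses the complex structure.
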